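# The Convergence Profile of the Alternating Gibbs Sampler over Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Tosh (2016) bounded the mixing rate of the alternating Gibbs sampler over Restricted Boltzmann Machines (RBMs) with $\|W\|_1\|W^T\|_1<4$. Under the same hypothesis, we compute the distance to stationarity itself. From every initial state it is an explicit Gaussian function of one return probability, up to an error $Ce^{-ct}$ with absolute constants. We also determine the mixing rate up to an additive constant when $\|W\|_1\|W^T\|_1<16$ or $\|W\|_{op}<3$.

## 1. Introduction

A bipartite Markov Random Field (MRF) has visible nodes $v_1,\dots,v_n$ and hidden nodes $h_1,\dots,h_m$. We assume that each node takes finitely many values and that every configuration has positive probability, so that

$$\pi(v,h)\propto\exp\Big(\sum_i a_i(v_i)+\sum_j b_j(h_j)+\sum_{i,j}\psi_{ij}(v_i,h_j)\Big).$$

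One step of the *alternating Gibbs sampler* $(X_t)$ redraws the hidden layer given the visible one, and then the visible layer given the hidden one. Let $x$ be the initial visible configuration, and let $d_x(t)$ be the total variation distance between the law of $X_t$ and $\pi$. The *mixing rate* from $x$ is $\tau_x(\epsilon)=\min\{t\ge1:d_x(t)<\epsilon\}$.

Coupling arguments bound $d_x(t)$ from above. Such bounds ignore the biases, the initial state and cancellations among the weights, so they can be far from the truth. Our aim is a formula for $d_x(t)$.

### 1.1. Restricted Boltzmann Machines

In an RBM the nodes take values in $\{0,1\}$ and $\psi_{ij}=W_{ij}v_ih_j$. Write $\|W\|_1$ for the largest absolute column sum. The contraction theorem of Tosh (2016, Theorem 3 and Corollary 5) gives $\tau_x(\epsilon)=O(\log(\min(n,m)/\epsilon))$ when $\|W\|_1\|W^T\|_1$ is bounded by a constant smaller than 4.

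Let $P$ be the transition matrix of the visible layer, write $\pi$ also for the marginals, and define

$$L_x(t)=\log\frac{P^{2t-1}(x,x)}{\pi(x)}.$$

We prove that $\|W\|_1\|W^T\|_1\le4$ implies

$$\Big|\,d_x(t)-\operatorname{erf}\sqrt{L_x(t)/8}\,\Big|\le Ce^{-ct}\qquad\text{for all }x\text{ and }t\ge1.$$

The constants are absolute. Nothing is assumed about the graph, the biases or the signs of the weights.

### 1.2. High-level Overview

Section 3 proves this formula for bipartite MRFs. It covers the three discrete families treated by Tosh, throughout his ranges of parameters. We show that the second differences of the log-density of $X_t$ are summable and exponentially small. This forces the log-density to be nearly Gaussian.

Section 4 treats larger weights. There we show that $\tau_x(\epsilon)$ is within a constant of the first time at which $L_x(t)\le\log2$. In particular there is *cutoff*: whenever this time diverges, $d_x$ falls from near 1 to near 0 in a bounded number of steps around it.

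Section 5 gives lower bounds, and Section 6 says what remains open.

### 1.3. Related Work

Most later work on this sampler concerns the order of the mixing rate. Guo, Kara and Zhang (2018) compare it with single-site updates. Caputo, Chen and Parisi (2025) and Blanca and Rafid (2026b) obtain logarithmic bounds for block and scan dynamics from entropy inequalities. Feng, Guo and Yang (2026) treat positive weights, and Kwon et al. (2024) treat equal weights. Guo, Spielman and Zhang (2026) prove a single-site spectral gap under a condition that reads $\|\tanh(W/4)\|_{op}<1$ for RBMs. These results reach models that we do not, but they do not determine $d_x(t)$. Rapid mixing under Dobrushin conditions is classical (Dyer et al., 2008).

Cutoff is known for high-temperature single-site dynamics in several settings (Lubetzky & Sly, 2013; 2017; Yang & Sly, 2026; OpenAI, 2026), and for the mean-field Potts scan (Blanca & Rafid, 2026a). The work closest to Section 4 is that of Pedrotti and Salez (2025; 2026), who bound the width of the cutoff window using gradient estimates and inequalities that hold out of equilibrium. We adopt that viewpoint, including their comparison of total variation with a transport distance. Their bounds give neither the location nor the shape of the transition.

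The error-function profile goes back to the hypercube (Diaconis et al., 1990). We know of no earlier profile, or location up to an additive constant, for the alternating sampler on general weighted graphs.

Three further ideas are borrowed. Deducing normality from a small Hessian is the principle of Chatterjee (2009). Applying Dobrushin's theory to a chain conditioned on its endpoint is familiar from van Enter et al. (2002). Propagating concentration along a contracting chain goes back to Marton (1996) and Djellout et al. (2004).

## 2. Preliminaries and Notation

Let $\Omega_v,\Omega_h$ be the configuration spaces of the layers. For $y$ in either one, let $K(y,\cdot)$ be the conditional law of the opposite layer. It is a product measure, and $P=K^2$ on $\Omega_v$. We write $p(f)$ for an expectation and $|\cdot|$ for the Euclidean norm.

By detailed balance, the densities $g_s=K^s(x,\cdot)/\pi$ satisfy $g_{s+1}=Kg_s$ and $\pi(g_s^2)=P^s(x,x)/\pi(x)$. The density of $X_t$ is $g_{2t-1}(h)$, so

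$$d_x(t)=\pi\big((1-g_{2t-1})_+\big),\qquad L_x(t)=\log\pi(g_{2t-1}^2).\tag{1}$$

Both quantities are nonincreasing in $t$.

### 2.1. Seminorms and Matrix Norms

For a function $f$ on a product space, let $\partial_if(z)$ be its oscillation (maximum minus minimum) as coordinate $i$ of $z$ varies. For $i\ne l$, let $\delta_{il}(f)$ be its largest absolute mixed second difference in coordinates $i,l$, and put $\delta_{ii}=0$. Define

$$\delta_i(f)=\max_z\partial_if(z),\qquad\delta(f)=\max_i\delta_i(f),\qquad\eta(f)=\tfrac14\max_i\sum_l\delta_{il}(f),$$

$$\operatorname{Lip}(f)^2=\max_z\sum_i\partial_if(z)^2,\qquad \operatorname{Lip}_\downarrow(f)^2=\max_z\sum_i\big(f(z)-\min_af(z^{i\to a})\big)^2.$$

Here $z^{i\to a}$ is $z$ with coordinate $i$ set to $a$. Note that $\operatorname{Lip}_\downarrow(\pm f)\le\operatorname{Lip}(f)$.

Let $\Delta_{ij}$ be the largest absolute mixed second difference of $\psi_{ij}$, and let $R_{ij}=\tanh(\Delta_{ij}/4)$. For an RBM, $\Delta_{ij}=|W_{ij}|$. In sums over a layer, these symbols refer to the edge between $i$ and $j$, whichever node is visible. We often use the bound $\|M\|_{op}^2\le\|M\|_1\|M^T\|_1$.

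Given $y$, choose for each $j$ a configuration $y^j$ that agrees with $y$ outside coordinate $j$, and set $\Lambda_j=K(y^j,\cdot)/K(y,\cdot)$. The *interaction norm* $N$ is the least number such that

$$\operatorname{Lip}\Big(\sum_j\lambda_j\log\Lambda_j\Big)\le N|\lambda|$$

for all such choices and all real vectors $\lambda$. Always $N\le\|\Delta\|_{op}$, and for an RBM $N\le\|W\|_{op}$.

### 2.2. Standard Inequalities

A *$(y,j)$-hybrid* is a product measure each of whose factors is the corresponding factor of some $K(y^{j\to a},\cdot)$. The value $a$ may vary from factor to factor. The first lemma is a form of Birkhoff's (1957) contraction, and is proved in the appendix.

**Lemma 1.** *Let $q,q'$ be $(y,j)$-hybrids. Then $q\le e^{\sum_i\Delta_{ij}}q'$. Moreover, there are $(y,j)$-hybrids $q_i$ such that, for all $f$ and all $g>0$,*

$$|q(f)-q'(f)|\le\sum_iR_{ij}\,q_i(\partial_if),\qquad|\log q(g)-\log q'(g)|\le\sum_iR_{ij}\,\delta_i(\log g).$$

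We quote three results. The first collects the Efron–Stein inequality, the entropy method and Marton's transportation inequality.

**Lemma 2** (Boucheron et al., 2013, Chapters 3, 6 and 8). *Let $p$ be a product measure.*

*(a) $\operatorname{Var}_pf\le\operatorname{Lip}_\downarrow(f)^2$ and $\log p(e^f)\le p(f)+\operatorname{Lip}_\downarrow(f)^2/2$.*

*(b) If $f(z)-f(z')\le\sum_ic_i(z)\mathbf 1[z_i\ne z_i']$ for all $z,z'$, then every distribution $\nu$ satisfies $p(f)-\nu(f)\le\big(2\,\mathrm{KL}(\nu\|p)\,p(\sum_ic_i^2)\big)^{1/2}$.*

**Lemma 3** (Dobrushin comparison; Georgii, 2011, Theorem 8.20). *Let $\nu$ be a positive distribution on a finite product space. Let $\Gamma$ be symmetric and nonnegative, with row sums below 1. Suppose that changing $z_i$ moves the conditional law of $z_l$, given all other coordinates, by at most $\Gamma_{il}$ in total variation. Then for $i\neq l$, changing $z_i$ moves the law of $z_l$ given $z_i$ alone by at most $(\Gamma+\Gamma^2+\cdots)_{il}$.*

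**Lemma 4** (Heyde & Brown, 1970). *Let $S=\sum_k\xi_k$ be a finite sum of martingale differences. Let $V$ be the sum of their conditional variances, let $\sigma^2=\mathbb EV>0$, and let $G$ be standard normal. For an absolute constant $C$,*

$$\sup_z|\Pr(S\le z)-\Pr(\sigma G\le z)|\le C\Big(\sigma^{-4}\Big(\sum_k\mathbb E\xi_k^4+\operatorname{Var}V\Big)\Big)^{1/5}.$$

### 2.3. Gradient Contraction

For $0<\rho<1$, call the MRF *$(A,\rho)$-gradient contractive* if $N\le A$ and

$$\operatorname{Lip}(P^tf)\le A\rho^t\operatorname{Lip}(f)\qquad\text{for all }t\ge0\text{ and all }f\text{ on }\Omega_v.$$

The next three lemmas are proved in the appendix.

**Lemma 5.** *The following hold with constants $C,c>0$ that depend only on an upper bound for $N$.*

*(a) $\operatorname{Lip}(Kf)^2\le C\max_y\operatorname{Var}_{K(y,\cdot)}f$ for $f$ on either layer.*

*(b) For each nonempty $B\subset\Omega_v$ there is $\Psi\ge0$ on $\Omega_v$ with $\operatorname{Lip}(\Psi)\le C$ and $e^{-\Psi^2-C}\le P\mathbf 1_B\le2e^{-c\Psi^2}$.*

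**Lemma 6.** *Suppose the MRF is $(A,\rho)$-gradient contractive. If $\mu$ is $P^t(x,\cdot)$, or $\pi$ on one or both layers, then*

$$\log\mu(e^f)\le\mu(f)+C\operatorname{Lip}_\downarrow(f)^2,\qquad\operatorname{Var}_\mu f\le2C\operatorname{Lip}_\downarrow(f)^2,$$

*where $C=C(A,\rho)$.*

**Lemma 7.** *If $\|R\|_1\|R^T\|_1\le\rho<1$, then the MRF is $(A,\rho)$-gradient contractive with $A=A(\rho)$.*

## 3. The Gaussian Profile

**Theorem 8.** *There are absolute constants $C,c>0$ with the following property. Suppose that $\|\Delta\|_1\|\Delta^T\|_1\le8/3$, or that all nodes are binary and $\|\Delta\|_1\|\Delta^T\|_1\le4$. Then for all $x\in\Omega_v$ and $t\ge1$,*

$$\Big|\,d_x(t)-\operatorname{erf}\sqrt{L_x(t)/8}\,\Big|\le Ce^{-ct}.$$

We assume this hypothesis throughout the section. Since $R\le\Delta/4$, Lemma 7 applies with $\rho=1/4$, and all constants are absolute. The proof rests on two lemmas, both proved in the appendix.

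**Lemma 9.** *For $s\ge3$ and $r\ge0$, the function $f=K^r\log g_s$ satisfies $\delta(f)+\eta(f)\le C(2/3)^{s+r}$.*

**Lemma 10.** *Let $U$ be a function on one layer with $\delta(K^rU)+\eta(K^rU)\le\varepsilon(2/3)^r$ for all $r\ge0$, where $\varepsilon$ is below an absolute constant. Put $S=U-\pi(U)$ and $\sigma^2=\pi(S^2)$. Then $\pi(e^{4S})\le2e^{64\sigma^2}$. If $\sigma\ge\varepsilon$, then also*

$$\sup_z|\pi(S\le z)-\Pr(\sigma G\le z)|\le C(\varepsilon/\sigma)^{2/5}.$$

*Proof of Theorem 8.* Write $g=g_{2t-1}$, $d=d_x(t)$ and $L=L_x(t)$. By enlarging $C$ we may assume that $t$ is large. Lemma 9 lets us apply Lemma 10 to $U=\log g$ with $\varepsilon=C(2/3)^{2t-1}$. Note that $g=e^S/\pi(e^S)$.

Put $B=2e^{64\sigma^2}$ and $\ell=2^{-14}\log(1/\varepsilon)$. When $\sigma^2\ge\varepsilon$, the error in the normal approximation is at most $\kappa=C\varepsilon^{1/5}$. In each of three cases we bound the error in the theorem by a fixed power of $\varepsilon$.

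*Case 1: $\sigma^2<\varepsilon$.* We have $\pi(e^S)\ge1$ and $\pi(e^{2S})\le1+2\pi(|S|e^{2S})\le1+2\sigma\sqrt B$. Hence $\pi(g^2)\le1+C\sqrt\varepsilon$. Both $d$ and $\operatorname{erf}\sqrt{L/8}$ are then $O(\varepsilon^{1/4})$.

*Case 2: $\varepsilon\le\sigma^2\le16\ell$.* Here $B\le2\varepsilon^{-1/16}$. The upper tails of $S$ and $\sigma G$ at $z$ differ by at most $\min(\kappa,Be^{-4z})$. So for $\lambda\in\{1,2\}$,

$$\big|\pi(e^{\lambda S})-e^{\lambda^2\sigma^2/2}\big|\le\int_{\mathbb R}\lambda e^{\lambda z}\min(\kappa,Be^{-4z})\,dz\le2\sqrt{\kappa B}=O(\varepsilon^{1/16}).$$

It follows that $\log\pi(e^S)=\sigma^2/2+O(\varepsilon^{1/16})$ and $L=\sigma^2+O(\varepsilon^{1/16})$. The function $(1-e^z)_+$ is monotone, 1-Lipschitz and bounded by 1. Therefore (1) gives

$$d=\mathbb E\big(1-e^{\sigma G-\sigma^2/2}\big)_++O(\varepsilon^{1/16})=\operatorname{erf}(\sigma/\sqrt8)+O(\varepsilon^{1/16}).$$

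Replacing $\sigma$ by $\sqrt L$ costs $O(\varepsilon^{1/32})$.

*Case 3: $\sigma^2>16\ell$.* Let $\bar u=\pi(U)$. Markov's inequality gives $\pi(U>\ell)\le e^{-\ell}$, so $\Pr(G>(\ell-\bar u)/\sigma)\le2e^{-\ell}$. For large $\ell$ this forces $(\ell-\bar u)/\sigma\ge\sqrt\ell$, and hence $(-\ell-\bar u)/\sigma\ge\sqrt\ell/2$. Thus

$$1-d=\pi(\min(1,g))\le e^{-\ell}+\pi(U>-\ell)\le e^{-\ell}+e^{-\ell/8}+\kappa.$$

Integrating $g\le a\min(1,g)+g^2/a$ with $a=2e^L$ gives $e^{-L}\le4(1-d)$. Since $1-\operatorname{erf}\sqrt{L/8}\le e^{-L/8}$, both quantities in the theorem are within a power of $\varepsilon$ of 1. □

### 3.1. Restricted and Deep Boltzmann Machines

A Deep Boltzmann Machine becomes an RBM when its odd layers are declared visible and its even layers hidden.

**Corollary 11.** *The formula of Theorem 8 holds for every RBM or Deep Boltzmann Machine whose bipartite weight matrix satisfies $\|W\|_1\|W^T\|_1\le4$, with arbitrary biases and at any depth.*

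This includes all the models of Tosh's Corollaries 5 and 6.

### 3.2. Softmax RBMs

With $k$-ary visible units and weight matrices $W^{(1)},\dots,W^{(k)}$, we have $\Delta_{ij}=\max_{a,b}|W^{(a)}_{ij}-W^{(b)}_{ij}|$. Tosh's Corollary 8 requires $\binom k2\|\Delta\|_1\|\Delta^T\|_1<4$, which implies the hypothesis below.

**Corollary 12.** *The formula of Theorem 8 holds for a softmax RBM if $\|\Delta\|_1\|\Delta^T\|_1\le8/3$, whatever the value of $k$. For $k=2$ the bound may be raised to 4.*

## 4. Larger Weights

Gradient contraction alone is enough to locate the transition. Define

$$t_x=\min\{t\ge1:P^{2t-1}(x,x)\le2\pi(x)\}.$$

**Theorem 13.** *Suppose the MRF is $(A,\rho)$-gradient contractive. There are $C,c>0$, depending only on $A$ and $\rho$, such that for all $x$ and all integers $s\geq0$,*

$$d_x(t_x+s)\le\tfrac12\rho^s,\qquad d_x(t_x-s)\ge1-2\exp(-c\rho^{-2s})\quad(s<t_x).$$

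*In particular, $|\tau_x(\epsilon)-t_x|$ is bounded in terms of $A,\rho,\epsilon$. Moreover, $t_x\le\frac{\log\min(n,m)}{2\log(1/\rho)}+C$.*

*Proof.* The matrix $P$ is reversible and positive semidefinite. Applying gradient contraction to eigenfunctions shows that its nontrivial eigenvalues lie in $[0,\rho]$. The hidden chain has the same nonzero eigenvalues. So (1) and Cauchy–Schwarz give the first bound.

For the rest, define

$$D(t)=\sup\{P^tf(x)-\pi(f):\operatorname{Lip}(f)\le1\},$$

so that $D(t+k)\le A\rho^kD(t)$. The main claim is that, for an integer $C_0=C_0(A,\rho)$,

$$D(t)\le1\quad\Longrightarrow\quad t_x\le t+C_0.\tag{2}$$

*Step 1: a weak comparison with $\pi$.* Take a nonempty $B\subset\Omega_v$, let $\Psi$ come from Lemma 5(b), and set $M=\pi(\Psi)$. Jensen's inequality and Lemma 6 give

$$\pi(B)=\pi(P\mathbf 1_B)\ge e^{-\pi(\Psi^2)-C}\ge c\,e^{-M^2}.\tag{3}$$

Now split the integral of $P\mathbf 1_B$ against $P^k(y,\cdot)$ according to whether $\Psi\le P^k\Psi(y)/2$. Lemma 6 gives

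$$P^{k+1}(y,B)\le4\exp\big(-c_1(P^k\Psi(y))^2\big)\qquad\text{for all }y\text{ and }k\ge0.\tag{4}$$

Let $\gamma_0=\min(c_1/4,1/3)$. If $D(t)\le1$, then $P^t\Psi(x)\ge(M-C)_+$. By (3) and (4), $P^{t+1}(x,B)\le C\pi(B)^{\gamma_0}$ for every $B$.

*Step 2: improving the exponent.* We have $\operatorname{Lip}(P^k\Psi)\le C\rho^k$. By Lemma 6 and (3), we can fix $k=k(A,\rho)$ so that

$$\pi(P^k\Psi<M/2)\le e^{-M^2/\gamma_0}\le C\pi(B)^{1/\gamma_0}.$$

Outside this event, (3) and (4) show that $F=P^{k+1}\mathbf 1_B$ is at most $z_0=C\pi(B)^{\gamma_0}$. Also $F\le1$ and $\pi(F>z)\le\pi(B)/z$.

Suppose a distribution $\nu$ satisfies $\nu(E)\le H\pi(E)^\gamma$ for all $E$, where $\gamma_0\le\gamma\le2/3$. Then

$$\nu P^{k+1}(B)=\nu(F)\le\int_0^{z_0}H\Big(\frac{\pi(B)}z\Big)^\gamma dz+CH\pi(B)\le C'H\pi(B)^{\gamma+\gamma_0/3}.$$

After a bounded number of repetitions, the law of the visible chain satisfies $\nu(E)\le C\pi(E)^{2/3}$ for all $E$. Taking $E=\{g>z\}$, where $g$ is its density, gives $\pi(g>z)\le(C/z)^3$. So $\pi(g^2)$ is bounded. By the eigenvalue bound, it drops below 2 after a bounded number of further steps. This proves (2).

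*Step 3: conclusion.* Take $f$ attaining $D(t)$, and consider the event that $f$ exceeds the midpoint of its two means. Lemma 6 gives $1-d_x(t)\le2e^{-cD(t)^2}$. If $C_0<s<t_x$, then (2) implies

$$1<D(t_x-C_0-1)\le A\rho^{s-C_0-1}D(t_x-s).$$

This proves the second bound. For $s\le C_0$ that bound is trivial once $c$ is small.

Finally, let $\operatorname{Lip}(f)\le1$ on $\Omega_v$, and let $p$ be uniform on $\prod_i\{z_i,z_i'\}$ for two configurations $z,z'$. Both have mass at least $2^{-n}$, so Lemma 2(a) gives $|f(z)-f(z')|\le3\sqrt n$. The same argument applied to $Kf$, with Lemma 5(a), bounds the oscillation of $Kf$ by $C\sqrt m$. Hence $D(1)\le C\sqrt{\min(n,m)}$, and (2) gives the bound on $t_x$. □

The next lemma, proved in the appendix, takes advantage of cancellations among the weights. Let $r(W)$ be the largest Euclidean norm of a row or column, so that $r(W)\le\|W\|_{op}$.

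**Lemma 14.** *An RBM with $\|W\|_{op}^2+\frac79r(W)^2\le16\rho<16$ is $(A,\rho)$-gradient contractive with $A=A(\rho)$.*

Lemmas 7 and 14 now give the following.

**Corollary 15.** *Fix $\rho\in(0,1)$. The conclusions of Theorem 13 hold, with constants depending only on $\rho$, for every RBM such that*

$$\min\Big(\|W\|_1\|W^T\|_1,\ \|W\|_{op}^2+\tfrac79r(W)^2\Big)\le16\rho.$$

*In particular, they hold when $\|W\|_{op}\le3\sqrt\rho$.*

The second condition admits dense matrices with random signs and entries of order $n^{-1/2}$. For these, $\|W\|_1\|W^T\|_1$ has order $n$.

## 5. Lower Bounds

The first statement below shows that $t_x$ is logarithmic for some $x$ whenever the visible variance has order $n$ and the hidden layer explains a fixed fraction of it. The other two show that the bound on $t_x$ and the constant 16 are optimal.

**Proposition 16.**

*(a) For an RBM as in Corollary 15, let $S_0=\sum_i\operatorname{Var}_\pi v_i$ and $S_1=\sum_i\operatorname{Var}_\pi\mathbb E[v_i\mid h]$, and suppose $S_1>0$. Then $(2\max_xt_x-1)\log(S_0/S_1)\ge\log S_0-C$.*

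*(b) If $W=wI_n$ and all biases equal $-w/2$, then $L_x(t)=n\log(1+\rho^{2t-1})$, where $\rho=\|R\|_1\|R^T\|_1$.*

*(c) For each $\beta>1$ there are $n\times n$ RBMs with $\|W\|_1\|W^T\|_1=\|W\|_{op}^2=16\beta^2$ and $r(W)\to0$, for which $\max_x\tau_x(1/4)\ge e^{\Omega(n)}$.*

*Proof.* (a) Let $s=2\max_xt_x-1$, so that $\operatorname{tr}P^s\le2$. By Lemma 6, the covariance matrix of $v$ has operator norm at most $C$. Expanding in eigenfunctions of $P$ gives

$$\sum_i\operatorname{Cov}_\pi(v_i,P^sv_i)\le C(\operatorname{tr}P^s-1)\le C.$$

By Jensen's inequality in the same expansion, the left side is at least $S_0(S_1/S_0)^s$.

(b) The visible chain is a product of $n$ symmetric two-state chains, each with second eigenvalue $\tanh^2(w/4)$.

(c) Take $W_{ij}=4\beta/n$ and all biases equal to $-2\beta$. In $\pm1$ coordinates, if one layer has average $z$, then the nodes of the other are independent with mean $\tanh(\beta z)$. Choose $u\in(0,1)$ with $\tanh(\beta u)>u$, and start from all ones. By Hoeffding's inequality, the averages stay at least $u$ for $t$ steps with probability at least $1-2te^{-cn}$. By symmetry, the visible average is at least $u$ with probability at most $1/2$ under $\pi$. □

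## 6. Open Questions

We prove the Gaussian profile for RBMs up to $\|W\|_1\|W^T\|_1=4$. Between 4 and 16 we obtain only the location and the window, because the recursion behind Lemma 9 no longer closes. We also do not know whether the conclusions of Theorem 13 hold for all RBMs with $\|W\|_{op}<4$. Finally, our hypotheses concern the interactions of a finite MRF. We make no claim for the arbitrary semimetrics allowed in Tosh's abstract formulation, or for his continuous models.

## Appendix: Proof Details

### Proofs from Section 2

*Proof of Lemma 1.* Let $p,p'$ be positive distributions on a finite set with $\operatorname{osc}\log(p/p')\le D$. Then $p\le e^Dp'$. The log-odds of any event under $p$ and $p'$ differ by at most $D$, so

$$\|p-p'\|_{TV}\le\tanh(D/4).\tag{5}$$

Tilting both measures by $g^\lambda$ preserves the hypothesis. Differentiating $\log(p(g^\lambda)/p'(g^\lambda))$ in $\lambda\in[0,1]$ and using (5) therefore gives

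$$|\log p(g)-\log p'(g)|\le\tanh(D/4)\operatorname{osc}\log g.$$

The $i$th factors of $q$ and $q'$ satisfy the hypothesis with $D=\Delta_{ij}$. Now replace the factors one at a time. Each intermediate measure is a hybrid, and averaging $g$ over other coordinates does not increase $\delta_i(\log g)$. □

*Proof of Lemma 5.* Fix $y$ and the $y^j$, and let $p=K(y,\cdot)$. Since $p(\Lambda_j)=1$ and $\operatorname{Lip}(\log\Lambda_j)\le N$, Jensen's inequality and Lemma 2(a) give

$$-N^2/2\le p(\log\Lambda_j)\le0,\qquad p(\Lambda_j^2)\le e^{2N^2}.\tag{6}$$

For $\lambda\ge0$, let $Z=\sum_j\lambda_j\Lambda_j$. By convexity of the exponential,

$$Z(z)-Z(z')\le\sum_j\lambda_j\Lambda_j(z)\big(\log\Lambda_j(z)-\log\Lambda_j(z')\big).$$

Each $\log\Lambda_j$ is a sum of one-coordinate functions. So Lemma 2(b) applies with $\sum_ic_i(z)^2\le N^2\sum_j\lambda_j^2\Lambda_j(z)^2$. Using (6) and optimizing over $\lambda$, we get

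$$\sum_j(1-\nu(\Lambda_j))_+^2\le C\,\mathrm{KL}(\nu\|p)\qquad\text{for every }\nu.\tag{7}$$

(a) Take $\nu=(1\pm u(f-p(f)))p$ in (7), let $u\to0$, and add the two inequalities. This gives $\sum_j(Kf(y^j)-Kf(y))^2\le C\operatorname{Var}_pf$. For a suitable choice of $y^j$, we have $\partial_jKf(y)\le2|Kf(y^j)-Kf(y)|$.

(b) Let $w_j=(-\log\nu(\Lambda_j))_+$. If $w_j\le N^2$, then $w_j\le e^{N^2}(1-\nu(\Lambda_j))_+$. Otherwise Jensen's inequality and (6) give $w_j\le2(p-\nu)(\log\Lambda_j)$. Lemma 2(b), applied to $\sum_j\lambda_j\log\Lambda_j$, shows that

$$\sum_j\big((p-\nu)(\log\Lambda_j)\big)^2\le2N^2\,\mathrm{KL}(\nu\|p).$$

Together with (7), this yields $\sum_jw_j^2\le C\,\mathrm{KL}(\nu\|p)$.

We may assume $B\ne\Omega_v$. Put $\phi=\sqrt{-\log K\mathbf 1_B}>0$ and take $\nu=p(\cdot\mid B)$. Then $\mathrm{KL}(\nu\|p)=\phi(y)^2$ and

$$w_j=\big(\phi(y^j)^2-\phi(y)^2\big)_+\ge2\phi(y)\big(\phi(y^j)-\phi(y)\big)_+.$$

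Hence $\operatorname{Lip}_\downarrow(-\phi)\le C$. By Lemma 2(a), $\phi$ has bounded variance and a sub-Gaussian lower tail under every product measure.

Set $\Psi=K\phi$. Part (a) bounds $\operatorname{Lip}(\Psi)$. Since $P\mathbf 1_B=Ke^{-\phi^2}$, Jensen's inequality gives the lower bound. The upper bound follows by splitting according to whether $\phi$ is below half its mean. □

*Proof of Lemma 6.* For $f$ on $\Omega_v$, iterating Lemma 2(a) gives

$$\log P^te^f\le P^tf+\tfrac12\sum_{r<2t}\operatorname{Lip}_\downarrow(K^rf)^2.$$

By Lemma 5(a) and gradient contraction, the sum is at most $C\operatorname{Lip}_\downarrow(f)^2$. Letting $t\to\infty$ covers $\pi$ on $\Omega_v$.

For $f$ on both layers, put $F(v)=\mathbb E_\pi[f\mid v]$. By Lemma 2(a) conditionally on $v$, it suffices to show that $\operatorname{Lip}_\downarrow(F)\le C\operatorname{Lip}_\downarrow(f)$. With $p=K(v,\cdot)$ and $\Lambda_i=K(v^i,\cdot)/p$,

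$$F(v)-F(v^i)=p\big((1-\Lambda_i)f(v,\cdot)\big)+p\big(\Lambda_i\,(f(v,\cdot)-f(v^i,\cdot))\big).$$

The squares of the first terms sum to at most $C\operatorname{Lip}_\downarrow(f)^2$, by Lemma 5(a). So do the squared positive parts of the second terms, by Cauchy–Schwarz and (6).

The variance bound follows by applying the exponential bound to $\lambda f$ and letting $\lambda\downarrow0$. □

*Proof of Lemma 7.* Put $a=\|R\|_1$, $b=\|R^T\|_1$ and $\theta=4/(1-\rho)$. Since $R_{ij}^2\le\rho$, we have $\Delta\le\theta R$ entrywise, and so $N\le\theta$. Suppose first that $a\le b$, so that $a\le1$.

For $s\ge1$, let $e_s$ be the supremum of $\log\big(q(K^{s-1}g)/q'(K^{s-1}g)\big)$. The supremum runs over nonzero $g\ge0$ on $\Omega_v$ and over pairs of hybrids with a common $(y,j)$. Then $\delta(\log K^sg)\le e_s$.

Lemma 1 gives $e_1\le\theta a$. It also gives $e_{s+1}\le be_s$ for odd $s$ and $e_{s+1}\le ae_s$ for even $s$. Hence $\sum_se_s\le2\theta/(1-\rho)$.

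Let $M_0=I$, $M_1=R^T$, $M_2=RR^T$, and so on. We claim that, pointwise,

$$\partial_jK^sf\le e^{e_1+\dots+e_s}\sum_l(M_s)_{jl}\,K^s(\partial_lf).$$

This is trivial for $s=0$. For the inductive step, Lemma 1 gives $\partial_jK^{s+1}f(y)\le\sum_iR_{ij}\,q_i(\partial_iK^sf)$. Insert the inductive hypothesis and use $q_i(K^s\partial_lf)\le e^{e_{s+1}}K^{s+1}(\partial_lf)(y)$.

Since $\|M_{2t}\|_{op}\le\rho^t$, the claim and Jensen's inequality give gradient contraction.

If $a>b$, the same argument gives contraction for functions on $\Omega_h$. Write $P^t=K\,K^{2t-2}K$ and apply Lemma 5(a) to the two outer factors. □

### Proofs from Section 3

*Proof of Lemma 9.* Let $\bar\rho=\|\Delta\|_1\|\Delta^T\|_1/16$. Let $\gamma=1$ if all nodes are binary and $\gamma=2$ otherwise. The hypothesis says that $\bar\rho(1+\gamma)\le1/2$.

We first show that, for $u$ on either layer with $\eta(u)<1$,

$$\eta(\log Ke^u)\le\bar\rho\Big(\frac{\eta(u)}{1-\eta(u)}+\min\big(\gamma,2\delta(u)\big)\Big).\tag{8}$$

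Changing distinct coordinates $j$ and $k$ of $y$ tilts $K(y,\cdot)$ by $e^F$ and $e^H$ respectively. Here $F=\sum_iF_i(z_i)$ and $H=\sum_iH_i(z_i)$, with $\operatorname{osc}F_i\le\Delta_{ij}$ and $\operatorname{osc}H_i\le\Delta_{ik}$. Let $p\propto e^{\alpha F+\alpha'H}K(y,\cdot)$, which is a product measure, and let $\nu\propto e^up$. The corresponding mixed difference of $\log Ke^u$ equals

$$\int_0^1\!\!\int_0^1\big(\operatorname{Cov}_\nu(F,H)-\operatorname{Cov}_p(F,H)\big)\,d\alpha\,d\alpha'.$$

Expand the covariances over pairs of coordinates $i,l$.

For $i\ne l$, the covariance under $p$ vanishes. By (5), Lemma 3 applies to $\nu$ with $\Gamma_{il}=\delta_{il}(u)/4$. Conditioning on $z_i$ gives

$$|\operatorname{Cov}_\nu(F_i,H_l)|\le\tfrac14\Delta_{ij}\Delta_{lk}(\Gamma+\Gamma^2+\cdots)_{il}.$$

The row sums of the last matrix are at most $\eta(u)/(1-\eta(u))$.

For $i=l$, both covariances are at most $\frac14\Delta_{ij}\Delta_{ik}$ in absolute value, and for a binary node they have the same sign. So they differ by at most $\frac\gamma4\Delta_{ij}\Delta_{ik}$. Also, by (5), the $i$th marginals of $\nu$ and $p$ are within $\delta(u)/4$ in total variation. Writing a covariance as $\frac12\mathbb E(F_i-F_i')(H_i-H_i')$ over two independent samples, we see that they differ by at most $\frac12\delta(u)\Delta_{ij}\Delta_{ik}$.

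Summing over $k,l,i$ and dividing by 4 proves (8). Replacing $u$ by $\lambda u$ and letting $\lambda\downarrow0$ gives, for every $u$,

$$\eta(Ku)\le\bar\rho\big(\eta(u)+2\delta(u)\big).\tag{9}$$

Now set $u_k=\log g_k$ for $1\le k\le s$, and $u_k=K^{k-s}\log g_s$ for $k>s$.

*First differences.* By Lemma 1, $\delta(\log K^2g)\le4\bar\rho\le1$ for every nonzero $g\ge0$ on either layer. Hence $\delta(u_2),\delta(u_3)\le1$. The same lemma gives $\delta(u_{k+2})\le\bar\rho\,\delta(u_k)\le\delta(u_k)/4$, since its linear and logarithmic bounds have the same coefficients. So $\delta(u_k)\le2^{3-k}$ for $k\ge2$.

*Second differences.* The density $g_0$ is supported on one point. In the covariance formula for $u_1$, the measure $\nu$ is therefore a point mass, and $\eta(u_1)\le\bar\rho$. By (8) and $\bar\rho(1+\gamma)\le1/2$, induction gives $\eta(u_k)\le1/2$ for all $k\le s$. Now (8) and (9) yield

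$$\eta(u_{k+1})\le\tfrac12\eta(u_k)+\tfrac12\delta(u_k)\qquad\text{for all }k\ge2.$$

Thus $\eta(u_k)\le Ck2^{-k}$, and the lemma follows. □

*Proof of Lemma 10.* Put $f_r=K^rU$ and $\varepsilon_r=\varepsilon(2/3)^r$. Run a stationary chain with kernel $K$ through states $Y_T,Y_{T-1},\dots,Y_0$, ending in the layer of $U$. Then

$$S_T:=U(Y_0)-f_T(Y_T)=\sum_{r<T}\big(f_r(Y_r)-Kf_r(Y_{r+1})\big).$$

Revealing the coordinates of each state in order writes $S_T$ as a sum of martingale differences $\xi_{r,j}$, with $|\xi_{r,j}|\le\delta(f_r)\le\varepsilon$.

Let $\sigma_{r,j}$ be the conditional standard deviation of $\xi_{r,j}$. It is the standard deviation, under the $j$th factor of $K(Y_{r+1},\cdot)$, of the function

$$a\mapsto\mathbb E\big[f_r(Y_r)\mid Y_{r+1},\ (Y_r)_{<j},\ (Y_r)_j=a\big].\tag{10}$$

So $\sigma_{r,j}$ is a function of the pair $(Y_{r+1},Y_r)$, whose law is $\pi$. We bound its sensitivity to each coordinate of the pair, using that a standard deviation is a seminorm dominated by the oscillation.

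- Changing coordinate $k$ of $Y_r$ moves $\sigma_{r,j}$ by at most $\delta_{jk}(f_r)$.
- Changing coordinate $k$ of $Y_{r+1}$ alters (10) by a function of oscillation at most $\sum_l\delta_{jl}(f_r)R_{lk}$, by Lemma 1. It also multiplies the probabilities in the $j$th factor by numbers in $[e^{-\Delta_{jk}},e^{\Delta_{jk}}]$. This moves the standard deviation by at most a further $\Delta_{jk}\delta(f_r)$.

The symmetric matrix $(\delta_{jl}(f_r))$ has row sums at most $4\varepsilon_r$, and $\|\Delta\|_{op}\le2$. So these bounds form a matrix $M$, with rows indexed by $j$ and columns by the coordinates of the pair, such that $\|M\|_{op}\le C\varepsilon_r$.

Let $Q_r=(\sum_j\sigma_{r,j}^2)^{1/2}$. Where $Q_r>0$, convexity of the norm shows that changing coordinate $k$ lowers $Q_r$ by at most $\sum_j(\sigma_{r,j}/Q_r)M_{jk}$. Hence $\operatorname{Lip}_\downarrow(Q_r)\le C\varepsilon_r$. By Lemma 6, $\operatorname{Var}Q_r\le C\varepsilon_r^2$, and $(Q_r-\mathbb EQ_r)_+$ has sub-Gaussian norm at most $C\varepsilon_r$.

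Define

$$V=\sum_rQ_r^2,\qquad\sigma_T^2=\mathbb EV,\qquad \bar q=\Big(\sum_r(\mathbb EQ_r)^2\Big)^{1/2}\le\sigma_T,\qquad Z=\sum_r(Q_r-\mathbb EQ_r)_+.$$

The triangle inequality, for the Euclidean and the sub-Gaussian norms, gives

$$\mathbb E(\sqrt V-\bar q)^2\le C\varepsilon^2,\qquad\sqrt V\le\bar q+Z,\qquad\mathbb Ee^{Z^2/(C\varepsilon^2)}\le2.$$

Since $(V-\bar q^2)^2\le8\bar q^2(\sqrt V-\bar q)^2+2Z^4$, we obtain $\operatorname{Var}V\le C\varepsilon^2(\sigma_T^2+\varepsilon^2)$. Also $\sum\mathbb E\xi_{r,j}^4\le\varepsilon^2\sigma_T^2$. When $\sigma_T\ge\varepsilon/2$, Lemma 4 gives a normal approximation for $S_T$ with error $C(\varepsilon/\sigma_T)^{2/5}$.

For the exponential moment, take $8\varepsilon\le1$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbb Ee^{8S_T-64V}\le1$. By Cauchy–Schwarz, for small $\varepsilon$,

$$\mathbb Ee^{4S_T}\le(\mathbb Ee^{64V})^{1/2}\le e^{64\bar q^2}(\mathbb Ee^{128Z^2})^{1/2}\le2e^{64\sigma_T^2}.$$

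Finally let $T\to\infty$. Since $f_T\to\pi(U)$ uniformly, both estimates pass to $S$. □

### Proofs from Section 4

**Lemma 17.** *Let $\theta\in\mathbb R$ and $|J|\le3/4$. Put $\mu_\pm=\tanh(\theta\pm J)$ and $w_\pm=1-\mu_\pm^2$. There is $E$ with $|E|\le\frac34J^2$ such that*

$$\mu_+-\mu_-=J(w_++w_-)+E\big(|\mu_+|\sqrt{w_+}+|\mu_-|\sqrt{w_-}\big).$$

*Proof.* The case $J=0$ is trivial, and by symmetry we may take $J>0$ and $\theta\ge0$. In this proof write $s=\sinh J$, $c=\cosh J$, $S=\sinh\theta$ and

$$\alpha=\sinh2J-2J=\int_0^J4\sinh^2u\,du.$$

In our range $s\le1.1J<1$ and $\tanh J\le0.64$. Since $\sinh(u)/u$ is increasing,

$$Js^2\le\tfrac43J^3\le\alpha\le\tfrac43Js^2.$$

Multiplying the defining equation by $\cosh^2(\theta+J)\cosh^2(\theta-J)=(c^2+S^2)^2$ gives $E=\mathcal N/\mathcal D$, where

$$\mathcal N=\alpha(c^2+S^2)-4Js^2S^2,$$

$$\mathcal D=\big(|\sinh(\theta+J)|+|\sinh(\theta-J)|\big)\big(1+|S^2-s^2|\big)\ge2\max(s,Sc)\big(1+|S^2-s^2|\big).$$

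For the upper bound, $\mathcal N\le\alpha(1+s^2-S^2)$. Hence $E\le\alpha/(2s)\le\frac23Js\le\frac34J^2$.

For the lower bound,

$$-\mathcal N\le Js^2(3S^2-1-s^2)\le2Js^2S\big(1+|S^2-s^2|\big).$$

When $S\le1$, the last step follows from $3S^2-1\le2S$. When $S>1$, the difference of the two sides divided by $Js^2$ is decreasing in $s^2$, and at $s^2=1$ it equals $2S^3-3S^2+2>0$. Therefore $-E\le Js\tanh J\le\frac34J^2$. □

*Proof of Lemma 14.* Use $\pm1$ coordinates, and put $J=W/4$, $\beta=\|J\|_{op}$ and $r=r(J)$. The hypothesis reads $\beta^2+\frac79r^2\le\rho$, so $r\le3/4$ and $N\le4$. The argument below is the same for both layers.

For a product measure $p$, let $\mathcal E_p(f)=\sum_ip(\operatorname{Var}_if)$, where $\operatorname{Var}_i$ is the variance over coordinate $i$. Let $\mathcal E^*(f)=\max_y\mathcal E_{K(y,\cdot)}(f)$. We will prove that

$$\mathcal E^*(Kf)\le\rho\,\mathcal E^*(f).\tag{11}$$

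Under $p=K(y,\cdot)$, coordinate $i$ has mean $\mu_i=\tanh(\text{const}_i+\sum_jJ_{ij}y_j)$ and variance $w_i=1-\mu_i^2$. By Lemma 17 there are $|E_{ij}|\le\frac34J_{ij}^2$ such that

$$\mu_i^{(j)}=\mu_i+\sqrt{w_i}\,u_{ij},\qquad\text{where }u_{ij}=-y_j\big(\sqrt{w_i}\,J_{ij}+|\mu_i|E_{ij}\big),$$

does not depend on $y_j$.

The absolute row and column sums of $E$ are at most $\frac34r^2$, so $\|E\|_{op}^2\le\frac9{16}r^4\le r^2/3$. Since $w_i+\mu_i^2=1$, Cauchy–Schwarz in each row gives

$$\|u\|_{op}^2\le\beta^2+r^2/3\le1,\qquad\zeta:=\max_j\sum_iu_{ij}^2\le\tfrac43r^2\le1.$$

Let $F_j(y)$ be the multilinear extension of $f$ evaluated at $\mu^{(j)}$. It does not depend on $y_j$. Expand $f$ in the orthonormal basis $\prod_{i\in I}(z_i-\mu_i)/\sqrt{w_i}$ of $L^2(p)$. Then

$$F_j(y)-Kf(y)=\sum_{I\ne\emptyset}\hat f(I)\prod_{i\in I}u_{ij},\qquad\mathcal E_p(f)=\sum_I|I|\hat f(I)^2.$$

For a unit vector $\lambda$,

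$$\begin{aligned}\sum_{I\ne\emptyset}\frac1{|I|}\Big(\sum_j\lambda_j\prod_{i\in I}u_{ij}\Big)^2&\le\sum_{k\ge1}\frac1{k\,k!}\sum_{i_1,\dots,i_k}\Big(\sum_j\lambda_ju_{i_1j}\cdots u_{i_kj}\Big)^2\\&\le\|u\|_{op}^2\sum_{k\ge1}\frac{\zeta^{k-1}}{k\,k!}\le\|u\|_{op}^2\Big(1+\frac\zeta3\Big)\le\beta^2+\frac79r^2\le\rho.\end{aligned}$$

The second inequality uses the operator norm for the sum over $i_1$, and $\zeta$ for each remaining index. By Cauchy–Schwarz and duality,

$$\sum_j\big(F_j(y)-Kf(y)\big)^2\le\rho\,\mathcal E^*(f)\qquad\text{for every }y.$$

Because $F_j$ does not depend on $y_j$, every product measure $p'$ satisfies $\mathcal E_{p'}(Kf)\le p'\big(\sum_j(Kf-F_j)^2\big)$. This proves (11).

Finally, Lemma 5(a) and the Efron–Stein inequality $\operatorname{Var}_p\le\mathcal E_p$ give, for $t\ge1$,

$$\operatorname{Lip}(P^tf)^2\le C\,\mathcal E^*(K^{2t-1}f)\le C\rho^{2t-1}\operatorname{Lip}(f)^2.\qquad\square$$
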